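# WAIT e-processes obey a Kraft inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Ram and Ramdas recently showed that optimal sequential tests can be combined into a WAIT e-process, a weighted sum of their rejection indicators, that grows at the optimal exponential rate. Such a process never decreases. We ask what this costs beyond first order when the tests, levels and weights may all be chosen freely. For i.i.d. data and any composite null with a finite positive optimal rate, we determine, up to an additive constant, every curve of expected log-growth that a WAIT e-process can attain. We do the same for all nondecreasing e-processes. The regret against the best fixed-sample e-variables is never bounded, but its order depends on the null. A regret $r_t\to\infty$ is attainable in *every* problem exactly when $\sum_t e^{-r_t}<\infty$, and in *some* problem exactly when $\sum_t e^{-r_t}/t<\infty$. The minimax regret up to time $T$ thus ranges from $\log\log T$ to $\log T$. It is asymptotic to $\log T$ on finite alphabets, and for a simple null we find it up to $o(1)$.

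## 1 Introduction

A level-$\alpha$ sequential test of a null $\mathcal P$ is a stopping time that is finite with probability at most $\alpha$ under each $P\in\mathcal P$. From tests $\tau_k$ with levels $\alpha_k$, Ram and Ramdas [1] form the WAIT (weighted aggregate of indicators of stopping times) e-process
$$
M_t=\sum_k w_k\mathbf 1_{\{\tau_k\le t\}},\qquad \sum_k w_k\alpha_k\le 1 .
$$
If the tests reject at the optimal rate $I$ under an alternative $Q$, suitable weights give $t^{-1}\log M_t\to I$. They leave second-order terms open. Their full-rate schedules all give up at least a logarithm of the evidence, which raises a question about the whole class: could better tests or better weights remove this loss? More generally, which growth curves can a WAIT e-process have?

In this paper we answer the question for i.i.d. observations. Let $G_t$ be the largest expected logarithm of an e-variable on $t$ observations. We prove that every nondecreasing e-process satisfies
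$$
\sum_{t=1}^k \exp\Big(\mathbb E_Q\log M_t-\frac tk\,G_k\Big)\le C\qquad\text{for all }k,
$$
where $C$ depends only on $\mathcal P$ and $Q$. Different times must share one budget, as codewords do in Kraft's inequality. Against the line $tI$, a logarithmic loss is therefore unavoidable for every null. Against the curve $G_t$, which is what a statistician who knew the sample size could achieve, the loss can be as small as $\log\log t$. Its size is set by the number of sample sizes that share a least favorable prior.

### Related work

The optimal e-variable at a fixed sample size is the numeraire [2]. The optimal sequential rate is $I=\lim_t G_t/t$ [3], and this rate also governs stopping times and almost sure growth [4]. Mixing numeraires over time gives a nondecreasing e-process with regret $r_t$ whenever $\sum_t e^{-r_t}\le1$ ([5, Section 7.9]; see also [3, 6]). Our upper bound of $\log T$ is this known one.

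The usual source of nondecreasing e-processes is an adjuster applied to a running maximum [7, 8]. Adjusters are used to combine filtrations [9] and to make discoveries permanent in multiple testing [10]. Their logarithmic cost is known [9], but that statement concerns fixed functions of a running maximum. Small examples show that not every nondecreasing e-process has this form [11, 12]. Our lower bounds cover all of them, and we show that the difference can change the order of the regret.

Corenflos [6] introduced the minimax regret used here, over all e-processes, and found it to be of order $\log\log T$ for a Gaussian problem with a composite alternative. His lower bound builds on [13]. That price of optional stopping vanishes for simple nulls, whereas the price of monotonicity is unbounded in every problem considered here.

Our minimax argument follows the fixed-sample duality theory of [2, 14]. Section 5 borrows the idea that running maxima solve monotone utility problems, which is familiar from consumption ratcheting [15, 16].

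### Contributions

1. We characterize the growth curves of WAIT e-processes, and of nondecreasing e-processes, with no domination, convexity or compactness assumption (Theorem 3.1).
2. We prove the Kraft inequality and find exactly which regrets are attainable in all problems and in some problem (Theorems 4.1 and 4.2).
3. We give nulls for which non-nested tests achieve regret of order $\log\log t$, while nested tests and adjusters lose $\log t$ (Proposition 4.3). Such savings are impossible on finite alphabets (Proposition 4.5).
4. For simple nulls we find the sharp constant, and attain it by counting truncated likelihood ratio tests (Theorem 5.1).

Section 2 fixes the setting, and Section 3 states the characterization. Section 4 treats the range of the regret, Section 5 treats simple nulls, and Section 6 concludes. All proofs are in the appendices.

## 2 Problem setup and growth curves

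Let $X_1,X_2,\dots$ be i.i.d. in a measurable space $\mathcal X$. Their law belongs to a nonempty set $\mathcal P$ under the null, and equals $Q$ under the alternative. Tests may be randomized, so we take $\mathcal F_t=\sigma(U,X_1,\dots,X_t)$ with $U$ an independent uniform variable on $[0,1)$.

An e-variable is a variable $Y\ge0$ with $\sup_{P\in\mathcal P}\mathbb E_PY\le1$. Put
$$
G_t:=\sup\{\mathbb E_Q\log Y:\ Y\text{ an }\mathcal F_t\text{-measurable e-variable}\},\qquad I:=\sup_{t\ge1}G_t/t .
$$
An expectation whose negative part is infinite is read as $-\infty$. Throughout, a *problem* is a pair $(\mathcal P,Q)$ with $0<I<\infty$. Any $\mathcal F_t$-measurable $Y\ge0$ with bounded null expectations then has $\mathbb E_Q\log(1+Y)<\infty$. Averaging over $U$ preserves null expectations and cannot decrease an expected logarithm.

For a nonnegative nondecreasing adapted process $M$, write $\|M\|:=\sup_P\mathbb E_PM_\infty$. By monotone convergence, $M$ is an e-process exactly when $\|M\|\le1$.

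**Definition 2.1.** A *WAIT e-process* is a process
$$
M_t=w_0+\sum_{k\ge1}w_k\mathbf 1_{\{\tau_k\le t\}},\qquad w_k\ge0,\quad w_0+\sum_{k\ge1}w_k\alpha_k\le1,
$$
where the $\tau_k$ are stopping times with $\sup_PP(\tau_k<\infty)\le\alpha_k$, and the levels $\alpha_k$ are nonincreasing with limit zero. It is *nested* if $\tau_1\le\tau_2\le\cdots$.

The constant $w_0$ is the strict positivity correction of [1]. It keeps expected logarithms finite.

**Definition 2.2.** A class of processes *attains* a real sequence $g=(g_t)_{t\ge1}$ if some member satisfies $\inf_t(\mathbb E_Q\log M_t-g_t)>-\infty$. The *regret* and the *minimax regret* are
$$
R_t(M):=G_t-\mathbb E_Q\log M_t,\qquad V_T:=\inf_M\max_{1\le t\le T}R_t(M),
$$
where the infimum is over nondecreasing e-processes.

**Definition 2.3.** A *prior* is a finitely additive probability $\pi$ on all subsets of $\mathcal P$. Its divergence at time $t$ is
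$$
K_t(\pi):=\sup_f\Big\{\mathbb E_Qf-\log\int\mathbb E_Pe^f\,d\pi(P)\Big\},
$$
where $f$ ranges over bounded measurable functions of $X_1,\dots,X_t$.

For an ordinary prior, $K_t(\pi)=\mathrm{KL}(Q^{\otimes t}\|\int P^{\otimes t}d\pi)$ by the Donsker–Varadhan formula. Finite additivity serves only to avoid assumptions on $\mathcal P$. If $\mathcal P$ is compact in total variation, the integrands are continuous, and the Riesz theorem lets us use ordinary priors throughout.

## 3 The WAIT Series Theorem

At a single time, duality gives $G_t=\min_\pi K_t(\pi)$. A sequence of unrelated e-variables can therefore attain $g$ exactly when the terms $e^{g_t-K_t(\pi)}$ are uniformly bounded. Monotonicity turns this into a condition on their sum.

**Theorem 3.1.** *For any problem and any real sequence $g$, consider the series*
$$
\boxed{\ \sum_{t=1}^\infty \exp\big(g_t-K_t(\pi)\big).\ }
$$

1. *Nondecreasing e-processes attain $g$ if and only if the series is bounded uniformly in $\pi$.*
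2. *WAIT e-processes attain $g$ if and only if the series converges uniformly in $\pi$.*
3. *As $T\to\infty$, $\;V_T=\log\sup_\pi\sum_{t\le T}\exp(G_t-K_t(\pi))+O(1)$.*

In the last sum, each term is at most one, and equals one when $\pi$ is least favorable at time $t$. So $e^{V_T}$ measures how many sample sizes a single prior can serve.

Suppose that one prior has $K_t(\pi)=G_t+O(1)$ for all $t$. The uniform prior on a finite null is an example. Then either class attains $G-r$ exactly when $\sum_te^{-r_t}<\infty$. The second statement also shows that $R_t(M)\to\infty$ for every WAIT e-process in every problem.

## 4 The Kraft Inequality and the Range of the Regret

Theorem 3.1 seems to leave room for bounded regret, if the least favorable prior changed completely at each step. The next result shows that an i.i.d. null cannot behave in this way.

**Theorem 4.1.** *In any problem, $G_t/t$ is nondecreasing. Moreover, there is a finite $C=C(\mathcal P,Q)$ such that every nondecreasing e-process satisfies*
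$$
\boxed{\ \sum_{t=1}^k\exp\Big(\mathbb E_Q\log M_t-\frac tkG_k\Big)\le C\quad\text{for all }k.\ }\tag{1}
$$
*Consequently,*
$$
\sum_{t\ge1}\exp\big(\mathbb E_Q\log M_t-tI\big)\le C,\qquad \sum_{t\ge1}\frac{e^{-R_t(M)}}{t}\le2C(I+1).\tag{2}
$$

In particular, $\mathbb E_Q\log M_t\le tI-\log t$ outside a set of times whose reciprocals are summable. Such a set has density zero. The second bound in (2) and the time mixture give
$$
\log\log T-O(1)\le V_T\le\log T .
$$
Both ends are sharp, in the following strong sense.

**Theorem 4.2.** *Let $r_t\to\infty$.*

1. *WAIT e-processes attain $G-r$ in every problem if and only if $\sum_te^{-r_t}<\infty$.*
2. *WAIT e-processes attain $G-r$ in some problem if and only if $\sum_te^{-r_t}/t<\infty$.*

*Both statements also hold for the class of all nondecreasing e-processes.*

No regularity of $r$ is assumed.

### Nulls with a smaller regret

Call $M$ *calibrated* if $M_t\le f(p_t)$ for all $t$, where each $p_t$ is an $\mathcal F_t$-measurable p-value and $f\ge0$ is a fixed nonincreasing function with $\int_0^1f\le1$. Adjusted running maxima of e-processes are calibrated. So are nested WAIT e-processes: take $p_t=1\wedge\inf\{\alpha_k:\tau_k\le t\}$ and $f(p)=w_0+\sum_kw_k\mathbf 1_{\{p\le\alpha_k\}}$.

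**Proposition 4.3.** *Let $0<\gamma_1\le\gamma_2\le\cdots$ have a finite limit. There is a problem, with a countable weakly compact null on a compact metric space, such that $I=\lim_k\gamma_k=\min_P\mathrm{KL}(Q\|P)$ and the following hold.*

1. *$G_t=t\gamma_t+O(1)$, and some e-process has bounded regret.*
2. *Let $s_n(g):=\sup_{k\ge n}\sum_{t=n}^ke^{g_t-t\gamma_k}$. Nondecreasing e-processes attain $g$ if and only if $s_1(g)<\infty$. WAIT e-processes attain $g$ if $s_n(g)\to0$.*
3. *Every calibrated process has $\sum_te^{-R_t(M)}<\infty$.*

For these nulls, (1) is the only constraint on a nondecreasing e-process. The loss comes entirely from monotonicity, since optional stopping costs only a constant. Any saving over $\log t$ requires tests that are not nested.

**Corollary 4.4.** *Among these problems, there is one with $V_T=\theta\log T+O(1)$ for each $\theta\in(0,1)$, and one with $V_T\sim\log\log T$. There is also one in which a nondecreasing e-process has bounded regret along the powers of two. Hence the two classes in Theorem 3.1 can attain different curves.*

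These examples need an infinite sample space.

**Proposition 4.5.** *For every problem on a finite alphabet, $V_T\ge\log T-\log\log T-O(1)$.*

The table collects these results with that of the next section.

| Problem | Minimax regret $V_T$ |
|---|---|
| Simple null | $\log T-\kappa+o(1)$ |
| Finite null, or $G_t=tI+O(1)$ | $\log T+O(1)$ |
| Any null on a finite alphabet | $\log T+O(\log\log T)$ |
| Proposition 4.3 with $\gamma_k=\sum_{s\le k}s^{-1-\theta}$ | $\theta\log T+O(1)$ |
| Smallest possible | $(1+o(1))\log\log T$ |

## 5 The Sharp Constant for a Simple Null

Let $\mathcal P=\{P\}$, so that $I=\mathrm{KL}(Q\|P)$ and $G_t=tI$. Write $L_t=\prod_{i\le t}\frac{dQ}{dP}(X_i)$, $S_t=\log L_t$ and $L_t^*=\max_{0\le s\le t}L_s$. Define
$$
\Lambda:=\exp\sum_{n\ge1}\frac{\mathbb E_Qe^{-S_n^+}}{n},\qquad m:=\sum_{n\ge1}\frac{\mathbb E_QS_n^-}{n},\qquad\kappa:=\log\Lambda+m .
$$
The number $1/\Lambda$ is classical in sequential analysis [17].

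**Theorem 5.1.** *These constants are finite, and the following hold.*

1. *Every nonnegative nondecreasing adapted $M$ with $\mathbb E_PM_\infty<\infty$ satisfies*
$$
\sum_{t\ge0}\mathbb E_Q\Big[\frac{M_t}{L_t^*}\Big]\le\Lambda\,\mathbb E_PM_\infty .\tag{3}
$$
*Equality holds if $M$ increases only at times with $L_t=L_t^*$.*
2. *Every nondecreasing e-process satisfies $\sum_{t\ge1}e^{-R_t(M)}\le e^\kappa$.*
3. *$V_T=\log T-\kappa+o(1)$. This value is achieved by WAIT e-processes built from nonrandomized truncated likelihood ratio tests.*

The equality case includes every WAIT aggregate of one-sided sequential probability ratio tests. At a given null expectation, changing the schedule moves evidence from one time to another and leaves the sum in (3) unchanged. The inequality also gives a pathwise statement: $\sum_tM_t/L_t^*<\infty$ almost surely under $Q$.

## 6 Conclusion

WAIT aggregation loses nothing at first order, and its loss beyond first order is governed by a series test. On finite alphabets the minimax loss is logarithmic whichever tests are used. For richer nulls it can fall to an iterated logarithm, and no further.

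Our results concern i.i.d. data and one alternative. The general WAIT construction uses randomized tests, and we do not claim that these satisfy the pathwise rate condition of [1]. We do not know whether randomization can always be removed, or whether the $\log\log T$ term in Proposition 4.5 can be dropped.

## A Omitted Proofs for the Series Theorem

By [2], for each $t$ there is an e-variable $E_t^*$ on $t$ observations with $\mathbb E_Q\log E_t^*=G_t$ and $\mathbb E_Q[Y/E_t^*]\le1$ for every such e-variable $Y$.

For $J\subseteq\mathbb N$, define the *cost* of $g$ on $J$ by
$$
c_J(g):=\inf\Big\{\sup_P\sum_{t\in J}\mathbb E_PY_t:\ Y_t\ge0\text{ is }\mathcal F_t\text{-measurable and }\mathbb E_Q\log Y_t\ge g_t\text{ for }t\in J\Big\}.
$$
Write $c_n(g)$ when $J=\{n,n+1,\dots\}$. We first reduce attainability to this cost, and then compute the cost.

**Lemma A.1.** *There is a finite $C=C(\mathcal P,Q)$ with the following property. For every nonnegative nondecreasing adapted $M$ with $\|M\|<\infty$, there is an adapted $Y\ge0$ such that*
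$$
\mathbb E_Q\log Y_t\ge\mathbb E_Q\log M_t\ \text{ for all }t,\qquad\sup_P\sum_{t\ge1}\mathbb E_PY_t\le C\|M\|.
$$
*There is also a nondecreasing e-process $N$, bounded away from zero, with $N_t\to\infty$ almost surely under $Q$.*

*Proof.* Since $I>0$, some e-variable on $b$ observations has positive expected logarithm. Truncate it at a large value, mix in a small amount of the constant one, and multiply by a number $\beta<1$ close to one. This gives a function $Z$ of $b$ observations with $\log Z$ bounded, $\mathbb E_Q\log Z>0$ and $\sup_P\mathbb E_PZ\le\beta$.

For $0\le s\le t$, let $Z_{s,t}$ be the product of $Z$ over the blocks of indices $(t-jb,\,t-(j-1)b]$ with $1\le j\le\lfloor(t-s)/b\rfloor$. It is independent of $\mathcal F_s$, and $\mathbb E_PZ_{s,t}\le\beta^{\lfloor(t-s)/b\rfloor}$.

Put $D_t=\min_{s\le t}Z_{s,t}$. Under $Q$, $\log D_t$ is the minimum of an initial segment of a random walk with bounded increments and positive drift. By Hoeffding's inequality, the expected negative parts of this walk are summable. Hence $\mathbb E_Q\log D_t\ge-d$ for a finite $d$ that does not depend on $t$.

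Take $Y_t=e^dM_tD_t$, so that $\mathbb E_Q\log Y_t\ge\mathbb E_Q\log M_t$. With $\Delta_s=M_s-M_{s-1}$ and $M_{-1}=0$, we have $M_tD_t\le\sum_{s\le t}\Delta_sZ_{s,t}$. Independence gives
$$
\sum_t\mathbb E_PY_t\le e^d\sum_{s\ge0}\mathbb E_P\Delta_s\sum_{t\ge s}\beta^{\lfloor(t-s)/b\rfloor}=\frac{e^db}{1-\beta}\,\mathbb E_PM_\infty .
$$
For the last claim, take $N_t=(1-\beta)\sum_{0\le j\le t/b}Z_{0,jb}$ and apply the strong law. ∎

**Lemma A.2.** *Nondecreasing e-processes attain $g$ if and only if $c_1(g)<\infty$. WAIT e-processes attain $g$ if and only if $c_n(g)\to0$. Moreover, $0\le\log c_{\{1,\dots,T\}}(G)-V_T\le\log C$.*

*Proof.* If $Y$ has cost $c$, then $c^{-1}\sum_{s\le t}Y_s$ is a nondecreasing e-process that dominates $Y_t/c$. Together with Lemma A.1, this proves the first and last claims.

Suppose that a WAIT e-process has $\mathbb E_Q\log M_t\ge g_t-A$ for all $t$. Given $\varepsilon>0$, choose $k_0$ with $\sum_{k>k_0}w_k\alpha_k\le\varepsilon$. Put $B=\sum_{k=0}^{k_0}w_k$ and
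$$
M_t'=\varepsilon N_t+\sum_{k>k_0}w_k\mathbf 1_{\{\tau_k\le t\}} .
$$
Then $\|M'\|\le2\varepsilon$ and $M_t\le M_t'\,(1+B/(\varepsilon N_t))$. By bounded convergence, $\mathbb E_Q\log M_t'\ge g_t-A-1$ for all large $t$. Lemma A.1 gives $c_n(g)\le2\varepsilon Ce^{A+1}$ for large $n$. Hence $c_n(g)\to0$.

Conversely, suppose that $c_n(g)\to0$. Then $c_1(g)<\infty$, because finitely many $Y_t$ can be taken constant. Set $\varepsilon_0=c_1(g)+1$ and $\varepsilon_j=2^{-j}$ for $j\ge1$. Choose $1=n_0<n_1<\cdots$ with $c_{n_j}(g)<\varepsilon_j$.

On each block $J_j=[n_j,n_{j+1})$, truncation gives bounded variables $Y_t$ with total cost at most $\varepsilon_j$ and $\mathbb E_Q\log Y_t\ge g_t-1$. Let $A_t^j=\sum_{s\in J_j,\,s\le t}Y_s$. Choose integer upper bounds $B_j$ for $A^j_\infty$ so large that $\varepsilon_j/B_j$ is less than one and decreases to zero. With $\nu_j=2^{j+1}B_j$, define
$$
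\tau_{j,i}=\inf\{t:\ (U+i/\nu_j)\bmod 1<A_t^j/B_j\},\qquad0\le i<\nu_j .
$$
Each of these tests has level $\varepsilon_j/B_j$. Give each the weight $2^{-j-1}$, so that block $j$ uses budget $\varepsilon_j$.

Each interval $[l/\nu_j,(l+1)/\nu_j)$ contains one of the shifted points. So at least $\nu_jA_t^j/B_j-1$ tests of block $j$ have rejected by time $t$, and their total weight is at least $A_t^j-2^{-j-1}$. After adding $w_0=1$, the aggregate is at least $\sum_jA_t^j\ge Y_t$. Dividing by the finite budget $1+\sum_j\varepsilon_j$ gives a WAIT e-process that attains $g$. ∎

**Lemma A.3.** *For every nonempty $J$, $\;c_J(g)=\sup_\pi\sum_{t\in J}e^{g_t-K_t(\pi)}$. In particular, $G_t=\min_\pi K_t(\pi)$.*

*Proof.* Call the supremum $s$. We may average $U$ out of every $Y_t$.

Let $Y$ be feasible with finite cost $c$, and fix $T$ and $\varepsilon>0$. For large $B$, the variables $\widetilde Y_t=(Y_t\wedge B)+\varepsilon/T$ satisfy $\mathbb E_Q\log\widetilde Y_t\ge g_t-\varepsilon$ for all $t\in J$ with $t\le T$. Taking $f=\log\widetilde Y_t$ in Definition 2.3 gives
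$$
c+\varepsilon\ge\sum_{t\in J,\,t\le T}\int\mathbb E_P\widetilde Y_t\,d\pi\ge\sum_{t\in J,\,t\le T}e^{g_t-\varepsilon-K_t(\pi)} .
$$
Hence $c_J(g)\ge s$.

Now suppose that $s<\infty$. Let $\mathcal C_T$ be the convex set of families $(Y_t)_{t\in J,\,t\le T}$ with $\log Y_t$ bounded and $\mathbb E_Q\log Y_t\ge g_t$. The priors form a convex weak-* compact subset of $\ell^\infty(\mathcal P)^*$. The function $F(Y,\pi)=\sum_t\int\mathbb E_PY_t\,d\pi$ is affine and continuous in each argument, with the supremum norm on $\mathcal C_T$. These are sufficient conditions for the minimax theorem [18], so
$$
\inf_{Y\in\mathcal C_T}\sup_P\sum_t\mathbb E_PY_t=\max_\pi\inf_{Y\in\mathcal C_T}F(Y,\pi)=\max_\pi\sum_{t\in J,\,t\le T}e^{g_t-K_t(\pi)}\le s .
$$
The inner infimum was computed separately for each $t$, using $Y_t=\exp(f+g_t-\mathbb E_Qf)$.

Choose $Y^{(T)}\in\mathcal C_T$ with cost at most $s+1/T$, and extend it by zero after $T$. For any sequence of nonnegative random variables, there are convex combinations of its successive tails that converge almost surely in $[0,\infty]$ [19, Lemma A1.1]. Apply this on the disjoint union of the spaces $\mathcal X^t$, $t\in J$, with a probability proportional to $\sum_t2^{-t}Q^{\otimes t}$. Call the combinations $\bar Y^{(T)}$, and let $Y_t=\liminf_T\bar Y_t^{(T)}$ everywhere. Fatou's lemma gives $\sum_t\mathbb E_PY_t\le s$ for every $P$.

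Fix $t$. By concavity, $\mathbb E_Q\log\bar Y_t^{(T)}\ge g_t$ for $T\ge t$. Since $\mathbb E_Q[\bar Y_t^{(T)}/E_t^*]\le s+1$, the variables $\log^+(\bar Y_t^{(T)}/E_t^*)$ are uniformly integrable. The reverse Fatou lemma therefore gives $\mathbb E_Q\log Y_t\ge g_t$. Thus $c_J(g)\le s$.

The last claim follows because $c_{\{t\}}(g)=e^{g_t-G_t}$. ∎

*Proof of Theorem 3.1.* Substitute Lemma A.3 into Lemma A.2. ∎

## B Omitted Proofs for the Range of the Regret

We use Finner's inequality [20] in the following form. Let $X_1,\dots,X_k$ be independent, and let $f_j\ge0$ depend only on $(X_i)_{i\in A_j}$. If the exponents $\theta_j>0$ satisfy $\sum_{j:\,i\in A_j}\theta_j=1$ for every $i$, then $\mathbb E\prod_jf_j^{\theta_j}\le\prod_j(\mathbb Ef_j)^{\theta_j}$.

**Lemma B.1.** *If $Y\ge0$ is adapted and $\sup_P\sum_{t=1}^k\mathbb E_PY_t\le1$, then*
$$
\sum_{t=1}^k\exp\big(\mathbb E_Q\log Y_t-tG_k/k\big)\le1 .
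$$

*Proof.* Average out $U$. Call the terms $u_t$, discard those that vanish, and assume that some remain. Put $u=\sum_tu_t$, $\lambda_t=u_t/u$ and $\bar t=\sum_tt\lambda_t$. Arrange $X_1,\dots,X_k$ on a circle and evaluate $Y_t$ on every arc of length $t$:
$$
F=\prod_t\prod_{i=0}^{k-1}\Big(\frac{Y_t(X_{i+1},\dots,X_{i+t})}{\lambda_t}\Big)^{\lambda_t/\bar t},\qquad\text{indices modulo }k .
$$
Each observation lies in $t$ of the $k$ arcs of length $t$, so its exponents add up to one. By Finner's inequality and the weighted AM–GM inequality, every $P\in\mathcal P$ satisfies
$$
\mathbb E_PF\le\Big(\prod_t(\mathbb E_PY_t/\lambda_t)^{\lambda_t}\Big)^{k/\bar t}\le\Big(\sum_t\mathbb E_PY_t\Big)^{k/\bar t}\le1 .
$$
So $F$ is an e-variable on $k$ observations, and
$$
G_k\ge\mathbb E_Q\log F=\frac k{\bar t}\sum_t\lambda_t\Big(\frac{tG_k}k+\log u\Big)=G_k+\frac k{\bar t}\log u .
$$
Hence $u\le1$. ∎

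*Proof of Theorem 4.1.* Apply Lemma B.1 with the single nonzero variable $Y_t=E_t^*$. This shows that $a_t:=G_t/t$ is nondecreasing. Lemmas A.1 and B.1 together give (1). The first bound in (2) follows because $a_k\le I$.

For every $x\ge0$, applying (1) to all $k$ with $a_k\le x$ gives
$$
\sum_{t:\,a_t\le x}e^{-R_t(M)}e^{-t(x-a_t)}\le C .
$$
Integrate over $x\in[0,I+1]$. Since $0\le a_t\le I$, the $t$-th term contributes at least $e^{-R_t(M)}(1-e^{-t})/t\ge e^{-R_t(M)}/(2t)$. This is the second bound. ∎

*Proof of Proposition 4.3.* Write $I=\lim_k\gamma_k$. Part 1 will confirm that this is the optimal rate.

Let $W_k$ be a vector space of dimension $k+1$ over the field with $q_k=2^k$ elements. It has $(q_k^{k+1}-1)/(q_k-1)\le2q_k^k$ hyperplanes through the origin. Let $\mathcal X$ consist of $\prod_{k\ge1}W_k$ and an isolated point $*$, and let $Q$ be the uniform distribution on the product. The null consists of
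$$
P_{k,H}=e^{-\gamma_k}Q(\,\cdot\mid x_k\in H)+(1-e^{-\gamma_k})\delta_*,
$$
for all $k$ and all such hyperplanes $H\subset W_k$, together with $P_\infty=e^{-I}Q+(1-e^{-I})\delta_*$. There are finitely many laws for each $k$, and they converge weakly to $P_\infty$ as $k\to\infty$. So the null is countable and weakly compact. Also, $\mathrm{KL}(Q\|P_\infty)=I$, and all the other divergences are infinite.

*Part 1.* Any $t$ vectors in $W_t$ lie in a common hyperplane. Therefore the average of $P_{t,H}^{\otimes t}$ over $H$ dominates $\frac12e^{-t\gamma_t}Q^{\otimes t}$. Every $\mathcal F_t$-measurable $Y\ge0$ thus satisfies
$$
\mathbb E_QY\le2e^{t\gamma_t}\sup_P\mathbb E_PY .\tag{4}
$$
By Jensen's inequality, $G_t\le t\gamma_t+\log2$.

Let $B_t$ be the event that none of $X_1,\dots,X_t$ equals $*$ and that, for every $k<t$, their $k$-th coordinates span $W_k$. A union bound over hyperplanes gives
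$$
Q(B_t^c)\le\sum_{k=1}^{t-1}2\cdot2^{-k(t-k)}\le4t2^{-t},\qquad\text{so}\qquad tQ(B_t^c)\le5 .
$$
Under the null,
$$
P_{k,H}(B_t)\le e^{-t\gamma_k}\mathbf 1_{\{t\le k\}},\qquad P_\infty(B_t)\le e^{-tI}.\tag{5}
$$
Under $P_{k,H}$, the process $e^{t\gamma_t}\mathbf 1_{B_t}$ is almost surely dominated by the mean-one martingale $e^{t\gamma_k}\mathbf 1_{\{X_1,\dots,X_t\ne*\}}$. The same holds under $P_\infty$ with $I$ in place of $\gamma_k$. So $(1+e^{t\gamma_t}\mathbf 1_{B_t})/2$, started at one, is an e-process. Its expected logarithm is at least $t\gamma_t-5I-\log2$, which proves part 1.

*Part 2.* Necessity follows from (1), because $tG_k/k\le t\gamma_k+\log2$ for $t\le k$. For sufficiency, take
$$
Y_t=e^{g_t+5I}\big(\mathbf 1_{B_t}+e^{-tI}\mathbf 1_{B_t^c}\big).
$$
Then $\mathbb E_Q\log Y_t\ge g_t$. Since $\sum_{t\ge n}e^{g_t-tI}\le s_n(g)$, the bounds (5) give $c_n(g)\le2e^{5I}s_n(g)$. Now apply Lemma A.2.

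*Part 3.* Let $M_t\le f(p_t)$ and $\delta_t=\frac12e^{-t\gamma_t}$. By (4), $Q(p_t\le u)\le u/\delta_t$. So under $Q$, the variable $p_t$ is stochastically larger than a uniform variable on $[0,\delta_t]$. Using $\int_0^1\log v\,dv=-1$ and Jensen's inequality,
$$
\mathbb E_Q\log M_t\le1+\int_0^1\log\big(vf(\delta_tv)\big)\,dv\le1+\log\int_0^1vf(\delta_tv)\,dv .
$$
Equivalently, $\delta_t\exp(\mathbb E_Q\log M_t)\le e\int_0^{\delta_t}(u/\delta_t)f(u)\,du$. Since $\delta_{t+1}\le e^{-\gamma_1}\delta_t$, we have $\sum_{t:\,\delta_t\ge u}u/\delta_t\le(1-e^{-\gamma_1})^{-1}$ for all $u>0$. Summing over $t$ and using $\delta_t\asymp e^{-G_t}$ completes the proof. ∎

**Lemma B.2.** *Suppose that $t^{-\theta}\le u_t\le1$ for some $\theta\in(0,1)$, and let $\gamma_k=\sum_{s\le k}u_s/s$. Then $\sup_k\sum_{t\le k}u_te^{-t(\gamma_k-\gamma_t)}<\infty$.*

*Proof.* For $t\le k/2$, we have $t(\gamma_k-\gamma_t)\ge t\sum_{s=t+1}^{2t}s^{-1-\theta}\ge t^{1-\theta}/4$. These terms have a sum bounded independently of $k$.

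For $t>k/2$, we have $t(\gamma_k-\gamma_t)\ge\sigma_t/2$, where $\sigma_t=\sum_{s=t+1}^ku_s$. Since $\sigma_{t-1}-\sigma_t=u_t\le1$,
$$
u_te^{-\sigma_t/2}\le e^{1/2}\int_{\sigma_t}^{\sigma_{t-1}}e^{-x/2}\,dx .
$$
So these terms add up to at most $2e^{1/2}$. ∎

*Proof of Theorem 4.2.* It suffices to prove sufficiency for WAIT e-processes and necessity for nondecreasing e-processes.

For statement 1, the choice $Y_t=e^{-r_t}E_t^*$ gives $c_n(G-r)\le\sum_{t\ge n}e^{-r_t}$. Lemma A.2 then gives sufficiency. Necessity is the first bound in (2), applied to a simple null.

For statement 2, necessity is the second bound in (2). For sufficiency, choose positive $h_t\to\infty$ so slowly that $\sum_th_te^{-r_t}/t<\infty$. Put $u_t=\min\{1,\,h_te^{-r_t}+t^{-1/2}\}$. Then $\sum_tu_t/t<\infty$ and $e^{-r_t}/u_t\to0$. Apply Proposition 4.3 with $\gamma_k=\sum_{s\le k}u_s/s$. By its first part and Lemma B.2,
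$$
s_n(G-r)=O\Big(\sup_{t\ge n}e^{-r_t}/u_t\Big)\longrightarrow0 .
$$
Its second part completes the proof. ∎

*Proof of Corollary 4.4.* Whenever $u$ is as in Lemma B.2 and $\sum_tu_t/t<\infty$, Proposition 4.3 gives a nondecreasing e-process with $R_t\le\log(1/u_t)+O(1)$.

Taking $u_t=t^{-\theta}$ gives $V_T\le\theta\log T+O(1)$. For $T-T^\theta<t\le T$, we have $tG_T/T-G_t=t(\gamma_T-\gamma_t)+O(1)=O(1)$. So (1) with $k=T$ gives the matching lower bound.

For the second example, use the proof of Theorem 4.2 with $r_t=\log\log t+2\log\log\log t$ for large $t$, together with (2). For the third, take $u_t=1$ at powers of two and $u_t=t^{-1/2}$ elsewhere. ∎

*Proof of Proposition 4.5.* Null expectations are lower semicontinuous in $P$, so we may replace $\mathcal P$ by its closure and use ordinary priors. Let $\{1,\dots,d\}$ be the support of $Q$, and let $\mathbf n_t$ be the vector of letter counts at time $t$. Some null law charges all $d$ letters, since otherwise $G_d=\infty$. Implied constants below depend only on $\mathcal P$ and $Q$.

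For $x\in[0,\infty)^d$, write $P^x=\prod_iP(i)^{x_i}$ with $0^0=1$, and set
$$
\ell(x)=-\log\max_PP^x,\qquad\phi_\pi(x)=-\log\int P^x\,d\pi,\qquad\psi_\pi=\phi_\pi-\ell\ge0 .
$$
Then $K_t(\pi)=\mathbb E_Q\phi_\pi(\mathbf n_t)$. For $\lambda\ge1$, Jensen's inequality gives two facts.

- (a) Both $f=\ell$ and $f=\phi_\pi$ are nonnegative, are nondecreasing in each coordinate, and satisfy $f(\lambda x)\le\lambda f(x)$.
- (b) $\psi_\pi(x)\le\psi_\pi(\lambda x)\le\lambda\psi_\pi(x)$.

For each count vector $x$ with total at most $T$, choose a maximizer of $P^x$. Let $\pi_0$ be the average of the corresponding point masses. Call $\pi$ *regular* if $\pi\ge\pi_0/2$. There are at most $(T+1)^d$ such vectors. On all of them, a regular prior therefore has $\psi_\pi=O(\log T)$ and $\ell,\phi_\pi=O(T)$.

We claim that, uniformly over regular $\pi$ and $T-T/\log T\le s\le T$,
$$
\mathbb E_Q\psi_\pi(\mathbf n_s)=\mathbb E_Q\psi_\pi(\mathbf n_T)+O(1).\tag{6}
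$$
Let $\lambda=T/s=1+O(1/\log T)$. Add independent uniform noise on $(-\frac12,\frac12)^{d-1}$ to the first $d-1$ coordinates of $\mathbf n_t$. By the multinomial local limit theorem [21], the result is within $O(t^{-1/2})$ in total variation of the Gaussian law with the mean and covariance of those coordinates. The Gaussian laws corresponding to $\lambda\mathbf n_s$ and $\mathbf n_T$ have the same mean, and their covariances differ by the factor $\lambda$. They are therefore within $O(\lambda-1)$ in total variation.

It follows that we can couple the counts so that, with probability $1-O(1/\log T)$, we have $|\mathbf n_T-\lambda\mathbf n_s|=O(1)$ and $\mathbf n_T(i)\ge TQ(i)/2$ for all $i$. For $d=1$ this is immediate. On that event, corresponding coordinates of $\mathbf n_T$ and $\lambda\mathbf n_s$ have ratio $1+O(1/T)$. Fact (a) then gives $\psi_\pi(\lambda\mathbf n_s)=\psi_\pi(\mathbf n_T)+O(1)$, and fact (b) gives $\psi_\pi(\lambda\mathbf n_s)=\psi_\pi(\mathbf n_s)+O(1)$. Off that event, $\psi_\pi(\mathbf n_s)-\psi_\pi(\mathbf n_T)=O(\log T)$. This proves (6).

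Let $\pi_t$ be the average of $\pi_0$ and a minimizer of $K_t$. It is regular, and $K_t(\pi_t)\le G_t+\log2$. Applying (6) to both $\pi_T$ and $\pi_s$ gives
$$
K_s(\pi_T)-K_s(\pi_s)=K_T(\pi_T)-K_T(\pi_s)+O(1)\le O(1).
$$
Thus $K_s(\pi_T)\le G_s+O(1)$ for at least $T/\log T$ values of $s$. The third statement of Theorem 3.1 completes the proof. ∎

## C Omitted Proofs for a Simple Null

*Proof of Theorem 5.1.* Let $h=\mathbb E_QL_1^{-1/2}$, which is less than one because $P\ne Q$. Since $e^{-S_n^+}\le e^{-S_n/2}$ and $S_n^-\le2e^{-S_n/2}$, the series defining $\Lambda$ and $m$ converge geometrically. The identities of Spitzer and Kac [22] state that, for $0<z<1$,
$$
\sum_{j\ge0}z^j\,\mathbb E_Q\frac1{L_j^*}=\exp\sum_{n\ge1}\frac{z^n}n\mathbb E_Qe^{-S_n^+},\qquad\mathbb E_Q\log L_t^*=\sum_{n=1}^t\frac{\mathbb E_QS_n^+}n .
$$
Hence $\sum_{j\ge0}\mathbb E_Q[1/L_j^*]=\Lambda$. Also $\mathbb E_Q\log L_t^*=tI+m_t$, where $m_t=\sum_{n\le t}\mathbb E_QS_n^-/n$ increases to $m$.

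*Statement 1.* Let $\Delta_s=M_s-M_{s-1}$ with $M_{-1}=0$. We have $L_{s+j}^*\ge L_s\max_{0\le i\le j}(L_{s+i}/L_s)$, with equality when $L_s=L_s^*$. Under $Q$, the last factor is independent of $\mathcal F_s$ and has the law of $L_j^*$. Therefore
$$
\sum_{t\ge0}\mathbb E_Q\frac{M_t}{L_t^*}=\sum_{s,j\ge0}\mathbb E_Q\frac{\Delta_s}{L_{s+j}^*}\le\Lambda\sum_s\mathbb E_Q\frac{\Delta_s}{L_s}=\Lambda\sum_s\mathbb E_P[\Delta_s\mathbf 1_{\{L_s>0\}}]\le\Lambda\,\mathbb E_PM_\infty .
$$
If $\Delta_s>0$ implies $L_s=L_s^*$, then it also implies $L_s\ge1$, and both inequalities are equalities.

*Statement 2.* Jensen's inequality gives $\mathbb E_Q[M_t/L_t^*]\ge e^{-R_t(M)-m}$. Now sum over $t$ and use (3).

*Statement 3.* Statement 2 gives $V_T\ge\log T-\kappa$. For the upper bound, apply the equality case of (3) to $L_{t\wedge T}^*$:
$$
\Lambda\,\mathbb E_PL_T^*=T+\sum_{j\ge0}\mathbb E_Q\frac{L_T^*}{L_{T+j}^*} .
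$$
The last ratio is at most its own square root, and so is at most $\sum_{s\le T}(L_s/L_{T+j})^{1/2}$. This sum has expectation at most $h^j/(1-h)$. Hence $\mathbb E_PL_T^*=T/\Lambda+O(1)$.

For $k\ge2$, let $\tau_k^T$ be the first time $t\le T$ with $L_t\ge k$, and infinity if there is none. Assign this test its exact level $P(L_T^*\ge k)\le1/k$. The count
$$
A_t^T=2+\sum_{k\ge2}\mathbf 1_{\{\tau_k^T\le t\}}=\lfloor L_{t\wedge T}^*\rfloor+1
$$
dominates $L_{t\wedge T}^*$ and uses budget $\mathbb E_PA_T^T=T/\Lambda+O(1)$.

Let $n=\lfloor\sqrt T\rfloor$. The aggregate $A^T+e^mA^n$ uses budget $T/\Lambda+O(\sqrt T)$. Its expected logarithm is at least $tI+m$ for $t\le n$, and at least $tI+m_n$ for $n\le t\le T$. Divide it by its budget. The result is a WAIT e-process whose regret at every $t\le T$ is at most
$$
\log\big(T/\Lambda+O(\sqrt T)\big)-m_n=\log T-\kappa+o(1).\qquad∎
$$
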